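\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{cond}{Conditions}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{keywords}{Keywords}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pf}{\mathsf{p}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Chi-bar-square expansions of every order for the likelihood ratio test of variance components in nonlinear mixed effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}
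\maketitle

\begin{abstract}
When some variances of a mixed effects model are tested to be zero, the likelihood ratio statistic is known to converge weakly to a chi-bar-square distribution. We prove that this limit is the first term of an expansion in powers of $N^{-1/2}$, where $N$ is the number of individuals. The expansion holds to every order in total variation, for any number of tested effects, correlated or not, in linear and nonlinear models. Each term is a combination of chi-square distributions, and the largest number of degrees of freedom increases by at most one per order. We compute the first correction and show that the rate $N^{-1/2}$ of the chi-bar-square approximation cannot be improved. We then prove that the parametric bootstrap has level error $O(N^{-1})$, and $O(N^{-3/2})$ when one variance is tested, and we construct critical values of arbitrarily high accuracy. The first correction reproduces conservative empirical levels reported for a linear model by Baey, Courn\`ede and Kuhn.
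\end{abstract}

\begin{keywords}
Asymptotic expansion, chi-bar-square distribution, likelihood ratio test, nonlinear mixed effects models, parametric bootstrap, variance components
\end{keywords}

\section{Introduction}

Mixed effects models describe repeated measurements through parameters that may vary between individuals. To decide which parameters really vary, one tests that some variances are zero. The null hypothesis then lies on the boundary of the parameter space, and the likelihood ratio test (LRT) cannot be calibrated by a chi-square distribution.

The first-order theory is well developed. It goes back to \cite{Cher54}, \cite{Sha85} and \cite{Self87}, and was applied to linear mixed models by \cite{SL94}. \cite{BCK} treated any subset of the random effects of a linear or nonlinear model. Their main theorem states that the LRT statistic converges weakly to a chi-bar-square distribution when the covariance matrix of the untested effects is nonsingular. \cite{GBK} allowed untested variances to vanish and proved the consistency of a bootstrap with shrinkage. More recently, \cite{EHBA} studied singular information and unidentifiable nuisance parameters, \cite{Con26} rank constraints, and \cite{LBS} quasi-likelihoods. These works identify limits. They leave open the size of the approximation error, although the simulations of \cite{BCK} show a systematic error even with 500 individuals.

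At interior points, expansions of the distribution of the LRT statistic are classical \citep{CG79,BG90}. Much less is known on the boundary (see the review of \citealp{BM24}). \cite{CL06} studied saddlepoint approximations in exponential models with boundary points. \cite{MT18} developed a third-order theory for a scalar parameter of interest, and \cite{IW16} obtained expansions in a Gaussian parallel profile model, where the limit has at most two components. One-sided tests on a scalar parameter can also be handled through the signed root of the statistic, for which the bootstrap is third-order accurate \citep{DMS01}. With several tested variances, the statistic involves a projection on a product of cones of semi-definite matrices. It is not a smooth function of sample means, so the theory of \cite{BhG78} does not apply directly. We know of no general expansion in this setting, nor of a proof that the bootstrap improves on the chi-bar-square approximation.

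In this paper, we expand the null distribution to every order in total variation and show that it keeps a chi-bar-square form, with signed weights. The smoothness assumptions bear directly on the regression function, the covariates may depend on the individual, and no Cram\'er condition is assumed. Section~\ref{sec:model} presents the model, and Section~\ref{sec:test} the expansion and its first correction. Section~\ref{sec:practical} deals with critical values. Section~\ref{sec:num} compares the correction with published simulations, and Section~\ref{sec:disc} contains a discussion. The longer proofs are in the Appendix.

\section{Nonlinear mixed effects model}\label{sec:model}

\subsection{Description}

For $1\le i\le N$, we observe
\begin{equation}\label{eq:model}
y_i=g(\varphi_i,x_i)+\varepsilon_i\in\R^J,\qquad
\varphi_i\sim\mathcal N_p(\beta,\Gamma),\qquad \varepsilon_i\sim\mathcal N_J(0,\Sigma),
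\end{equation}
where the $x_i$ are deterministic covariates and all the $\varphi_i$ and $\varepsilon_i$ are independent. The $p$ effects are divided into known groups. Effects from different groups are uncorrelated, and $\Gamma$ is otherwise free in the cone $\mathbb S^p_+$ of positive semi-definite matrices. This covers full, diagonal and block-diagonal matrices. The matrix $\Sigma$ ranges over the positive semi-definite elements of a given linear space, for example all symmetric matrices or the multiples of the identity.

We write $\theta=(\beta,\Gamma,\Sigma)\in\Theta\subset\R^q$, where $q$ is the number of free parameters. The density of $y_i$ is $f_i(\cdot;\theta)$, the log-likelihood is $\ell_N$, and $I=I(\theta)$ is the Fisher information divided by $N$. For functions $G_i$ we set $\bar E_\theta G_i=N^{-1}\sum_iE_\theta G_i(y_i)$.

\subsection{Examples}\label{sec:ex}

\subsubsection{Linear mixed effects model}
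We call \emph{balanced linear model} the case where $g(\varphi,x_i)=\mathsf Z\varphi$ for a $J\times p$ matrix $\mathsf Z$ of rank $p<J$, the matrix $\Gamma$ is full, and $\Sigma=\sigma^2\Id$.

\subsubsection{Nonlinear growth curve model}
In the logistic model, the response at age $t_j$ is $g_j(\varphi)=\varphi_1/[1+\exp\{-(t_j-\varphi_2)/\varphi_3\}]$. This function is discontinuous at $\varphi_3=0$. We only require smoothness in the tested effects, which holds when the variance of $\varphi_1$ is tested, as in the simulations of \cite{BCK}.

\section{Variance components testing}\label{sec:test}

\subsection{Description of the testing procedure}

Let $1\le r\le p$. We split $\varphi=(\varphi',\varphi'')$ and $\beta=(\beta',\beta'')$, where $\varphi''$ contains the $r$ tested effects, and write accordingly
\[
\Gamma=\begin{pmatrix}\Gamma_1&\Gamma_{12}^t\\ \Gamma_{12}&\Gamma_2\end{pmatrix},\qquad
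\Theta_0=\{\theta\in\Theta:\Gamma_{12}=0,\ \Gamma_2=0\}.
\]
The hypothesis $\theta\in\Theta_0$ is rejected for large values of
\[
LRT_N=2\Big(\sup_{\Theta}\ell_N-\sup_{\Theta_0}\ell_N\Big).
\]

Where $\Gamma_1$ and $\Sigma$ are nonsingular, we use the Schur complement coordinates
\begin{equation}\label{eq:schur}
\theta=(\lambda,\psi),\qquad \lambda=(\beta,\Gamma_1,\Sigma),\qquad \psi=(\Gamma_{12},\Delta),\qquad
\Delta=\Gamma_2-\Gamma_{12}\Gamma_1^{-1}\Gamma_{12}^t .
\end{equation}
If group $l$ has $p_l$ effects of which $r_l$ are tested, the null hypothesis becomes $\psi=0$, and the constraint on $\Gamma$ becomes
\begin{gather*}
\psi\in\cC=\R^{d_0}\times\prod_l\mathbb S_+^{r_l}\subset\R^d,\\
d_0=\sum_lr_l(p_l-r_l),\qquad d=d_0+\sum_l r_l(r_l+1)/2 .
\end{gather*}
Derivatives are taken in the coordinates \eqref{eq:schur}; on $\Theta_0$ this does not change $I$. We set
\[
\cL=\R^{q-d}\times\{0\},\qquad \cK=\R^{q-d}\times\cC,\qquad
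I_e=I_{\psi\psi}-I_{\psi\lambda}I_{\lambda\lambda}^{-1}I_{\lambda\psi}.
\]

\subsection{Asymptotic properties of the likelihood ratio test}

A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$, uniformly in the parameter. An event is negligible if its probability is. Let us fix $\theta^*\in\Theta_0$.

\begin{cond}\label{c:par}
The matrices $\Gamma_1^*$ and $\Sigma^*$ are positive definite, and the smallest eigenvalue of $I(\theta^*)$ is bounded away from zero for large $N$.
\end{cond}

\begin{cond}\label{c:lik}
~
\begin{enumerate}
\item The functions $g(\cdot,x_i)$ are measurable and infinitely differentiable in $\varphi''$. For each multi-index $\gamma$, including $0$, there is $C_\gamma$ such that $\sup_i|\partial_{\varphi''}^\gamma g(\varphi,x_i)|\le C_\gamma(1+|\varphi|)^{C_\gamma}$.
\item For $\theta$ in a neighbourhood of $\theta^*$ in $\Theta_0$, and each $\rho>0$, the event that $\ell_N(\theta)\le\sup\{\ell_N(\vartheta):\vartheta\in\Theta,\ |\vartheta-\theta|\ge\rho\}$ is negligible under $P_\theta$.
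\end{enumerate}
\end{cond}

In the last condition, distances are measured in the original coordinates. The results also hold when the likelihood is maximised only over a subset of $\Theta$ containing a relative neighbourhood of $\theta^*$; the condition is then needed on that subset.

\begin{rem}\label{rem:cons}
Condition \ref{c:lik}.2 is a quantitative form of consistency. When the covariates are common to all individuals, it follows from the other conditions in two cases.

(a) The model is linear. The map from $\theta$ to the mean and covariance of $y_i$ is then linear, and it is injective since $I(\theta^*)$ is nonsingular. Up to a term free of $\vartheta$, $-\ell_N(\vartheta)/N$ is the Kullback--Leibler divergence from the Gaussian law with the empirical mean and covariance to the law indexed by $\vartheta$. Outside a negligible event, this divergence is arbitrarily small at $\theta$ and bounded below on $|\vartheta-\theta|\ge\rho$.

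(b) The maximisation is over a compact set on which $\Sigma$ is nonsingular, the model is identifiable and $f(y;\cdot)$ is continuous. There $|\log f(y;\vartheta)|\le C(1+|y|^2)$. By dominated convergence, the pairs with $|\vartheta-\theta|\ge\rho$ are covered by finitely many sets $O\times O'$ such that $E_\theta\sup_{\vartheta\in O'}\log\{f(y;\vartheta)/f(y;\theta)\}\le-c<0$ for $\theta\in O$. Since $y$ has moments of all orders, Rosenthal's inequality concludes Wald's argument.
\end{rem}

\begin{definition}
For $V$ positive definite and $X\sim\mathcal N(0,V)$, the chi-bar-square distribution $\bar\chi^2(V,\cC)$ is the law of $\max_{a\in\cC}(2a^tV^{-1}X-a^tV^{-1}a)$. It is a mixture of the laws $\chi^2_j$, $0\le j\le d$, where $\chi_0^2=0$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume Conditions \ref{c:par} and \ref{c:lik}. There are a neighbourhood $U_0$ of $\theta^*$ in $\Theta_0$ and real weights $w_{m,j}(\theta)$ such that, for every $k\ge0$,
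\begin{equation}\label{eq:main}
P_\theta(LRT_N\in B)=\sum_{m=0}^kN^{-m/2}\sum_{j=d_0}^{d+m}w_{m,j}(\theta)\,P(\chi_j^2\in B)+O\big(N^{-(k+1)/2}\big),
\end{equation}
uniformly in $\theta\in U_0$ and in the Borel set $B$. Moreover:
\begin{enumerate}
\item the $w_{0,j}(\theta)$ are the weights of $\bar\chi^2(I_e(\theta)^{-1},\cC)$;
\item the $w_{m,j}$ depend on $N$ only through the empirical distribution of $x_1,\dots,x_N$, and they are smooth in $\theta$, with derivatives of each order bounded uniformly in $N$;
\item for every $m\ge1$, $\sum_{j\ \mathrm{even}}w_{m,j}=\sum_{j\ \mathrm{odd}}w_{m,j}=0$.
\end{enumerate}
\end{theorem}

The leading term is the limit in Theorem 1 of \cite{BCK}, their orthogonal complement being taken for the inner product defined by $I$. Thus the case $k=0$ already strengthens weak convergence to a bound $O(N^{-1/2})$ in total variation. The even and the odd weights of the limit each sum to $1/2$, by the Gauss--Bonnet formula (see \citealp{TK97}). Point 3 shows that this identity persists at every order.

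The proof has two parts. We first show that an expansion exists. To do so, we average over small smooth deformations of the data, and change variables so that the statistic becomes a fixed function of the integration variable. Such deformations are a classical tool for total variation estimates \citep{DLS98}, and the change of variables builds on the normal map of \cite{Rob92}. We then identify the terms by integrating over the parameter, which is the Bayesian argument used at interior points by \cite{BG90}. The chi-square laws appear when the projections on $\cC$ and on its polar cone are rescaled separately, as in the conic Steiner formula \citep{TK97,McT14}. Point 3 comes from a map of topological degree zero.

\bigskip
The first correction has an explicit expression. Let $\theta\in U_0$, and equip $\R^q$ with the inner product $u^tIu'$ and its norm $\|\cdot\|$. Let $\cL_1=\{\Delta=0\}$ be the largest linear space contained in $\cK$, and let $(e_l)$ be an orthonormal basis made of vectors of $\cL_1$ and of $\cL_1^\perp$. For $X\sim\mathcal N(0,I^{-1})$, let $\hat u$ and $\tilde u$ be the projections of $X$ on $\cK$ and $\cL$, and $T_\infty=\|\hat u-\tilde u\|^2$. With $\partial_u$ the derivative in the direction $u$, we define
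\begin{gather*}
\kappa(u,u',u'')=\bar E_\theta\frac{\partial_uf_i\,\partial_{u'}f_i\,\partial_{u''}f_i}{f_i^3},\qquad
\omega(u,u')=\bar E_\theta\frac{\partial_u^2f_i\,\partial_{u'}f_i}{f_i^2},\\
\mathcal H=\tfrac16\kappa(X,X,X)-\tfrac12\textstyle\sum_l\kappa(e_l,e_l,X),\\
D(u)=\omega(u,X-u)-\kappa(u,u,X-u)-\tfrac13\kappa(u,u,u).
\end{gather*}

\begin{prop}\label{prop:first}
Under the conditions of Theorem \ref{th:main}, for all $s\ge0$,
\begin{equation}\label{eq:W1}
\sum_jw_{1,j}(1+s)^{-j/2}=E\Big[e^{-sT_\infty/2}\Big\{\mathcal H-\frac s2\big(D(\hat u)-D(\tilde u)\big)\Big\}\Big].
\end{equation}
In particular, if $b=X-\hat u$ and $a$ is the projection of $\hat u$ on $\cL_1^\perp$, then
\begin{equation}\label{eq:mean}
\sum_jj\,w_{1,j}=E\,\omega(\hat u,b)+\frac13E\Big[\kappa(a,b,b)-\kappa(a,a,b)+\sum_{e_l\in\cL_1^\perp}\kappa(e_l,e_l,b)\Big].
\end{equation}
\end{prop}

When one variance is tested, the correction reduces to a single number.

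\begin{cor}\label{cor:one}
Assume also that $r=1$, and let $e_q$ be the unit normal to $\cL_1$ that lies in $\cK$. Set $\mu=-\frac16\kappa(e_q,e_q,e_q)-\frac12\sum_{l<q}\omega(e_l,e_q)$. Up to $O(N^{-1})$ in total variation, the law of $LRT_N$ is the signed mixture
\[
\Big(\frac12-\frac{\mu}{\sqrt{2\pi N}}\Big)\chi^2_{d-1}+\frac12\,\chi^2_d+\frac{\mu}{\sqrt{2\pi N}}\,\chi^2_{d+1}.
\]
\end{cor}

\begin{proof}
Here $\cC$ is a half-space and $d_0=d-1$. Point 3 of Theorem \ref{th:main} gives $w_{1,d}=0$ and $w_{1,d-1}=-w_{1,d+1}$, so the left side of \eqref{eq:mean} is $2w_{1,d+1}$. One of $a$ and $b$ is always zero, $b$ is independent of the projection of $X$ on $\cL_1$, and $Eb=-e_q/\sqrt{2\pi}$. Hence the right side is $2\mu/\sqrt{2\pi}$.
\end{proof}

The constant $\mu$ is the classical coefficient of $N^{-1/2}$ in the mean of the signed root for $\Delta=0$. The next result shows that the first correction is really present, for every $p$ and $r$.

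\begin{prop}\label{prop:lin}
In the balanced linear model, $\sum_jj\,w_{1,j}(\theta)<0$ at every $\theta\in\Theta_0$ with $\Gamma_1$ nonsingular and $\sigma^2>0$. Hence the total variation and Kolmogorov distances between $LRT_N$ and its limit are of exact order $N^{-1/2}$. If $r=1$, then
\begin{equation}\label{eq:mulin}
\mu=-\sqrt{\frac{n_0}{2(n_0+1)}}\,\Big\{p+\frac23\Big(1-\frac1{n_0}\Big)+\sigma^2\tr\big[(\Gamma_1\mathsf Z_1^t\mathsf Z_1)^{-1}\big]\Big\},
\end{equation}
where $n_0=J-p$ and $\mathsf Z_1$ consists of the first $p-r$ columns of $\mathsf Z$.
\end{prop}

\section{Practical implementation}\label{sec:practical}

Fix $0<\alpha<1/2$, and let $\tilde\theta$ be the maximum likelihood estimator on $\Theta_0$. Let $c_0(\theta)$ be the $(1-\alpha)$ quantile of $\bar\chi^2(I_e(\theta)^{-1},\cC)$, and $q_N(\theta)$ that of $LRT_N$ under $P_\theta$. The usual test compares $LRT_N$ with $c_0(\tilde\theta)$. The parametric bootstrap, without Monte Carlo error, compares it with $q_N(\tilde\theta)$.

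\begin{theorem}\label{th:level}
Assume Conditions \ref{c:par} and \ref{c:lik}. Uniformly for $\theta$ in a neighbourhood of $\theta^*$ in $\Theta_0$:
\begin{enumerate}
\item $P_\theta\{LRT_N>c_0(\tilde\theta)\}=\alpha+N^{-1/2}\sum_jw_{1,j}(\theta)P\{\chi^2_j>c_0(\theta)\}+O(N^{-1})$.
\item $P_\theta\{LRT_N>q_N(\tilde\theta)\}=\alpha+O(N^{-1})$. The error is $O(N^{-3/2})$ if the $w_{0,j}$ are constant on $U_0$. This is so whenever $r=1$, and for every $r$ in the balanced linear model.
\item There are smooth functions $c_1,c_2,\dots$, depending on $N$ only through the empirical distribution of the covariates, such that for every $k$,
\[
P_\theta\Big\{LRT_N>\sum_{m=0}^kN^{-m/2}c_m(\tilde\theta)\Big\}=\alpha+O\big(N^{-(k+1)/2}\big).
\]
\end{enumerate}
\end{theorem}

The $c_m$ are given by a recursion that does not involve $\theta^*$. The first one is
\begin{equation}\label{eq:c1}
c_1=\frac{1}{F_0'(c_0)}\sum_jw_{1,j}\,P(\chi_j^2>c_0),
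\end{equation}
where $F_0$ is the chi-bar-square distribution function. By Proposition \ref{prop:first}, it only involves $I$, $\kappa$ and $\omega$. A level error $O(N^{-1})$ can therefore be reached without refitting the model on simulated samples.

\section{Numerical illustration}\label{sec:num}

Table 1 of \cite{BCK} reports empirical levels, based on $10\,000$ datasets, for the test of a random slope in a linear model with a random intercept and a full matrix $\Gamma$. There $p=2$, $r=1$, $\Gamma_1=1.3^2$ and $\sigma=1.5$. By Corollary \ref{cor:one}, the level is
\begin{equation}\label{eq:pred}
\alpha+\frac{\mu\sqrt{c_0}\,e^{-c_0/2}}{\pi\sqrt N}+O(N^{-1}).
\end{equation}
The value of $J$ is not given in the preprint, but it has little influence: \eqref{eq:mulin} yields $\mu=-1.66$ for $J=5$ and $\mu=-1.86$ for $J=20$. Table \ref{tab} shows that \eqref{eq:pred} agrees with the reported levels to within their Monte Carlo standard errors, which range from $0.001$ to $0.003$. We ran no new simulations.

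\begin{table}[h]
\centering
\caption{Levels reported by \cite{BCK} and levels given by \eqref{eq:pred}.}\label{tab}
\begin{tabular}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{$N=100$}&\multicolumn{3}{c|}{$N=500$}\\
$\alpha$&reported&$J=5$&$J=20$&reported&$J=5$&$J=20$\\
\hline
0.01&0.008&0.008&0.007&0.009&0.009&0.009\\
0.05&0.040&0.041&0.040&0.045&0.046&0.045\\
0.10&0.085&0.085&0.083&0.092&0.093&0.092\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The chi-bar-square form of the null distribution holds at every order. The error of the limit can be of order $N^{-1/2}$, whereas it is $O(N^{-1})$ for the chi-square approximation at an interior point, and the parametric bootstrap removes this term.

Our regularity assumptions are stronger than those needed for a weak limit. We use derivatives of all orders in the tested effects, and the polynomial bound excludes regression functions that grow exponentially in $\varphi$. Like \cite{BCK}, and unlike \cite{GBK}, we assume that $\Gamma_1^*$ is nonsingular. Formula \eqref{eq:mulin} shows that the first correction can diverge when $\Gamma_1$ degenerates, so this regime needs an approximation of another kind. Expansions of the power also remain to be studied.

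\section{Appendix}

We set $\eta=N^{-1/2}$. Constants $c,C>0$ may depend on the order $k$, but not on $N$ or $\theta$. The number $\delta>0$ is chosen small after $k$, and constants in exponents do not depend on it. The number $n$ of derivatives that we control is large and depends only on $k$.

We shall use \emph{replication}: a design $x_1,\dots,x_N$ is fixed and repeated a number of times that tends to infinity. This preserves Conditions \ref{c:par} and \ref{c:lik}.1 and all averages $\bar E_\theta$. It thus allows us to let $\eta\to0$ while the coefficients of our expansions stay fixed.

We equip $\R^d$ with the Euclidean--Frobenius inner product. Let $\Pi$ be the projection on $\cC$, and $\Pi^\circ=\Id-\Pi$ the projection on the polar cone $\cC^\circ$. Note that $-\cC^\circ\subset\cC\ne\R^d$. By Moreau's decomposition, $\xi\mapsto(\Pi\xi,\Pi^\circ\xi)$ is a bijection from $\R^d$ onto
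\[
\cM=\{(a,b)\in\cC\times\cC^\circ:a^tb=0\}.
\]
A point $a$ maximises a differentiable concave function $\pf$ on $\cC$ if and only if $(a,\nabla\pf(a))\in\cM$. The map $\Pi$ is Lipschitz and positively homogeneous. Its derivative $P_\xi$ exists almost everywhere, is symmetric with eigenvalues in $[0,1]$, and is the identity on $\R^{d_0}\times\{0\}$.

We also use Gaussian interpolation: for smooth $G$ whose derivatives grow at most exponentially, the derivative of $V\mapsto EG(\mathcal N(0,V))$ in the direction $\dot V$ is $\frac12E\tr(\dot V\nabla^2G)$. This function is therefore smooth on the closed cone of covariance matrices.

\subsection{Preliminary results}

Lemmas \ref{lem:reg} to \ref{lem:ident} do not use Condition \ref{c:lik}.2.

\begin{lemma}\label{lem:reg}
There are a convex neighbourhood $U$ of $\theta^*$ in $\Theta$ and smooth functions $l_i(\vartheta,y)$ on $\R^q\times\R^J$ such that:
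\begin{enumerate}
\item $l_i(\vartheta,y)=\log f_i(y;\vartheta)$ for $\vartheta\in U$;
\item each derivative of $l_i$ is bounded by $C(1+|y|)^C$, uniformly in $i$ and for $\vartheta$ in bounded sets, and $l_i(\cdot,y)$ is quadratic outside a fixed ball;
\item $\bar E_\theta\nabla_\vartheta^2l_i(\vartheta,\cdot)\preceq-c\,\Id$ for all $\theta\in U$ and $\vartheta\in\R^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the intersection of $\Theta$ with a small ball centred at $\theta^*$. Given $\varphi'\sim\mathcal N(\beta',\Gamma_1)$, the vector $\varphi''$ has law $\mathcal N(\beta''+\Gamma_{12}\Gamma_1^{-1}(\varphi'-\beta'),\Delta)$. We differentiate $f_i(y;\vartheta)=E_\vartheta\,\phi_\Sigma(y-g(\varphi,x_i))$, where $\phi_\Sigma$ is the Gaussian density. The derivatives fall on $\phi_\Sigma$, on the density of $\varphi'$, or on the conditional mean and covariance of $\varphi''$. In the last case they become derivatives in $\varphi''$, by Gaussian interpolation. Hence each derivative of $f_i$ in $(\vartheta,y)$ is continuous up to the boundary, and its ratio to $f_i$ is at most $C\,E_\vartheta[(1+|y|+|\varphi|)^C\mid y]$.

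Restricting $\varphi$ to a fixed ball gives $ce^{-C|y|^2}\le f_i\le C$. Thus $E_\vartheta[e^{c|\varphi|^2}\mid y]\le Ce^{C|y|^2}$ for small $c$, and the conditional moments of $\varphi$ grow polynomially in $|y|$. So do all the derivatives of $\log f_i$. Since $y_i$ has bounded moments of all orders, we may differentiate expectations in $\theta$. In particular, the Bartlett identities hold up to the boundary, and the moments of these derivatives are smooth in $\theta$, with uniform bounds.

We extend $\log f_i(y;\cdot)$ to $\R^q$ by the operator of \citet[Chapter VI]{Ste70}, which is linear and bounded on all the Sobolev spaces $W^{n,\infty}$ of a Lipschitz domain. Call the result $\tilde l_i$, and let $\mathsf q_i$ be its second-order Taylor polynomial at $\theta^*$. Let $\mathsf b$ be a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, and set
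\[
l_i=\mathsf q_i+\mathsf b\big((\vartheta-\theta^*)/\rho\big)(\tilde l_i-\mathsf q_i).
\]
Then $\bar E_\theta\nabla^2l_i(\vartheta,\cdot)=-I(\theta^*)+O(\rho+|\theta-\theta^*|)$ for all $\vartheta$. It suffices to take $\rho$ and $U$ small.
\end{proof}

Let $\bar\ell=N^{-1}\sum_il_i(\cdot,y_i)$. By Rosenthal's and Sobolev's inequalities, the $C^n$ norm of $\sqrt N(\bar\ell-E_\theta\bar\ell)$ on a ball has bounded moments of all orders. It is therefore at most $N^\delta$ outside a negligible event. In particular, outside such an event, $\bar\ell$ is strongly concave on $\R^q$ and $|\nabla\bar\ell(\theta)|\le C\eta N^\delta$. For \emph{every} $\theta=(\lambda,\psi)\in U$, we define
\[
T_\theta=2N\Big(\max_{\theta+\cK}\bar\ell-\max_{\theta+\cL}\bar\ell\Big),\qquad V_\theta=\sqrt N(\lambda_\psi-\lambda),
\]
where $\lambda_\psi$ maximises $\bar\ell(\cdot,\psi)$. Both are set to zero if $\bar\ell$ is not strongly concave.

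The next lemma is a form of the Edgeworth expansion for smooth functions \citep{GH78}. We prove it because we need uniformity over singular covariance matrices.

\begin{lemma}\label{lem:edge}
Let $\bZ_N=\eta\sum_iX_i$, where the $X_i$ are independent centred vectors with uniformly bounded moments of each order. Let $\zeta$ denote a group of coordinates in which the $X_i$ are uniformly bounded, and let $\bZ$ be centred Gaussian with the covariance of $\bZ_N$. If $|\partial^\gamma G(z)|\le C_\gamma(1+|z|)^{C_\gamma}e^{|\zeta|}$ for all $\gamma$, then
\[
EG(\bZ_N)=\sum_{l=0}^k\eta^lE[\mathcal P_l(\partial)G(\bZ)]+O(\eta^{k+1}),
\]
uniformly in such $G$. Here $\mathcal P_l$ is a polynomial of degree at most $3l$, whose coefficients are polynomials in the averaged cumulants of the $X_i$.
\end{lemma}

\begin{proof}
For all $t$, we have
\[
\Big|Ee^{\mathrm it^t\bZ_N}-Ee^{\mathrm it^t\bZ}\sum_{l\le k}\eta^l\mathcal P_l(\mathrm it)\Big|\le C\{\eta(1+|t|)^3\}^{k+1}.
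\]
Indeed, this follows from the Taylor expansion of the logarithms of the characteristic functions when $\eta(1+|t|)^3\le c$, and from bounding each term otherwise. We multiply $G$ by smooth cut-offs at $|z|=N^\delta$ and $|\zeta|=(\log N)^{2/3}$. By the Cauchy--Schwarz, Markov and Hoeffding inequalities, both sides of the claim change negligibly. The derivatives of the truncated function up to order $n$ have $L^1$ norms $O(N^{C\delta})$. Fourier inversion thus gives the claim with remainder $O(\eta^{k+1}N^{C\delta})$. Using this at order $k+1$, with $\delta$ small, removes the factor $N^{C\delta}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{lemma}[Existence of an expansion]\label{lem:exist}
If $U$ is small enough, there are signed measures $\mathsf Q_m(\theta,\cdot)$ such that, uniformly in $\theta\in U$ and in Borel functions $|F|\le1$,
\[
E_\theta F(T_\theta,V_\theta)=\sum_{m=0}^k\eta^m\mathsf Q_m(\theta,F)+O(\eta^{k+1}).
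\]
They depend on $N$ only through the empirical distribution of the covariates, and
\[
\mathsf Q_m(\theta,F)=\int_{\R^{q-d}\times\R^d} F(|\Pi\xi|^2,v)\,\mathsf g_m(\theta,v,\xi)\,dv\,d\xi,
\]
where $\mathsf g_m$ and all its derivatives in $\theta$ are $O((1+|v|+|\xi|)^{-A})$ for every $A$.
\end{lemma}

\begin{proof}
\emph{Deformation of the data.} Let $\mathsf s_i(y)=\nabla_\vartheta l_i(\theta^*,y)$, and let $\mathsf b$ be a cut-off as above, now on $\R^J$. For small $h\in\R^q$, the map
\[
\Phi_{i,h}(y)=y+\mathsf b(y/R)\,\nabla_y\{h^t\mathsf s_i(y)\}
\]
is a diffeomorphism. We set
\begin{align*}
\mathsf L_N(u,h)&=\frac1N\sum_il_i(\theta+u,\Phi_{i,h}(y_i)),\\
\mathsf D_N(h)&=\frac1N\sum_i\log\frac{f_i(\Phi_{i,h}(y_i);\theta)\det\Phi'_{i,h}(y_i)}{f_i(y_i;\theta)},
\end{align*}
and denote their expectations by $\mathsf L^0$ and $\mathsf D^0$. At the origin, $\nabla_u\mathsf L^0=0$ and $\nabla_u^2\mathsf L^0=-I$.

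We claim that $\mathsf B=\partial_h\nabla_u\mathsf L^0(0,0)$ has a bounded inverse if $R$ is large and $U$ small. At $\theta^*$, for a unit vector $u$, we have $u^t\mathsf Bu=\bar E[\mathsf b(y/R)|\nabla_yu^t\mathsf s_i|^2]$. Centre $u^t\mathsf s_i$ by its Lebesgue mean on the unit ball. On $\{|y|\le R\}$ the densities are bounded above and below, so Poincar\'e's inequality applies. On the complement we use Lemma \ref{lem:reg}. This gives $u^tI(\theta^*)u\le C_R\,u^t\mathsf Bu+C/R$. The claim follows by fixing $R$ large and using the smoothness in $\theta$.

The summands of $\mathsf D_N(h)$ have bounded derivatives and vanish at $h=0$, and their exponentials have mean $1$. Hence $\mathsf D^0(h)=O(|h|^2)$ and $Ee^{2N\mathsf D_N(h)}\le(1+C|h|^2)^N$. Let $T(h),V(h)$ be the values of $T_\theta,V_\theta$ on the deformed data. Let $K$ be a smooth probability density supported by the unit ball of $\R^q$. A change of variables in $y_1,\dots,y_N$ for each $h$ gives the exact identity
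\begin{equation}\label{eq:smooth}
E_\theta F(T_\theta,V_\theta)=E_\theta\int F(T(\eta h),V(\eta h))\,e^{N\mathsf D_N(\eta h)}K(h)\,dh .
\end{equation}

Write $(\mathsf L_N,\mathsf D_N)=(\mathsf L^0,\mathsf D^0)+\eta Z_N$. Let $\Omega_N$ be the event that the $C^n$ norm of $Z_N$ is at most $N^\delta$, for $u$ in a large fixed ball and $h$ in a small one. Its complement is negligible, and by the Cauchy--Schwarz inequality it contributes negligibly to \eqref{eq:smooth}. We fix data in $\Omega_N$ and set
\[
(\mathsf L^\tau,\mathsf D^\tau)=(\mathsf L^0,\mathsf D^0)+\tau Z_N,\qquad0\le\tau\le\eta .
\]
For small $h$, the functions $\mathsf L^\tau(\cdot,h)$ are uniformly strongly concave on $\R^q$.

\medskip\noindent
\emph{Change of variables.} Write $u=(v,a)\in\R^{q-d}\times\R^d$. Let $\pf(a,h)=\max_v\mathsf L^\tau((v,a),h)$, and let $\tilde v(h)$ be the maximiser for $a=0$. Consider the map
\[
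(a,h)\mapsto(v,a,b)=\big(\tilde v(h),\,a,\,\nabla_a\pf(a,h)\big).
\]
For $\tau=0$ it fixes the origin, and its linear part is given by
\begin{equation}\label{eq:linear}
\mathsf Bh=(I_{\lambda\lambda}v,\ I_{\psi\lambda}v+I_ea+b).
\end{equation}
For $\tau\le\eta$ it differs from the map at $\tau=0$ by $O(\eta N^\delta)$ in $C^2$. By the inverse function theorem, it has a smooth inverse $h=\mathsf h(v,a,b)$ on a ball of fixed radius. Let
\[
M(v,a,b)=-2\int_0^1t\,\nabla_a^2\pf(ta,\mathsf h(v,a,b))\,dt ,
\]
which is uniformly positive definite. If $(a,b)\in\cM$ and $h=\mathsf h(v,a,b)$, then $a$ maximises $\pf(\cdot,h)$ on $\cC$. Since $a^tb=0$, Taylor's formula at $a$ gives $2\{\pf(a,h)-\pf(0,h)\}=a^tMa$.

We now rescale $a$. For a unit vector $\ee$, the function $t\mapsto t\{\ee^tM(v,t\ee,b)\ee\}^{1/2}$ has a derivative bounded below near $0$. We write its inverse as $\rho\mapsto\rho\,\mathsf r(\rho,v,b,\ee)$, where $\mathsf r$ is smooth and positive. Define
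\[
H^\tau(v,\xi)=\mathsf h\big(v,\ \mathsf r(|\Pi\xi|,v,\Pi^\circ\xi,\ee)\,\Pi\xi,\ \Pi^\circ\xi\big),\qquad \ee=\Pi\xi/|\Pi\xi|,
\]
with $\ee$ any fixed unit vector if $\Pi\xi=0$. By construction,
\begin{equation}\label{eq:straight}
T(h)=N|\Pi\xi|^2\quad\text{and}\quad V(h)=\sqrt N\,v\qquad\text{for }h=H^\eta(v,\xi).
\end{equation}
The map $H^\tau$ is injective on a fixed ball. Its inverse sends $h$ to $v=\tilde v(h)$ and $\xi=b+(a^tMa)^{1/2}a/|a|$, where $a$ maximises $\pf(\cdot,h)$ on $\cC$ and $b=\nabla_a\pf(a,h)$; the second term of $\xi$ is $0$ if $a=0$. By strong concavity, these quantities are $O(\eta N^\delta)$ when $|h|\le\eta$. Every such $h$ is therefore in the range of $H^\tau$.

Off the origin, the derivative of $a\mapsto\mathsf r(|a|,v,b,a/|a|)\,a$ is
\[
\mathsf r\,\Id+|a|\,(\partial_\rho\mathsf r)\,\ee\ee^t+\ee\,(\nabla_\ee\mathsf r)^t(\Id-\ee\ee^t),\qquad\ee=a/|a| .
\]
It is bounded, so $H^\tau$ is Lipschitz. Moreover $P_\xi=0$ almost everywhere on $\{\Pi\xi=0\}$. Hence, almost everywhere, $H^\tau$ and its Jacobian matrix are smooth functions of $(\tau,v,|\Pi\xi|,\Pi^\circ\xi,\ee,P_\xi)$.

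\medskip\noindent
\emph{Expansion for fixed data.} Let $h_\tau(v,\xi)=\tau^{-1}H^\tau(\tau v,\tau\xi)$, with Jacobian matrix $h_\tau'$. By \eqref{eq:straight} and the area formula, the integral in \eqref{eq:smooth} equals
\begin{gather*}
\int_{|v|+|\xi|\le CN^\delta}F(|\Pi\xi|^2,v)\,\mathcal R(\eta,v,\xi)\,dv\,d\xi,\\
\mathcal R(\tau,v,\xi)=K(h_\tau)\exp\{\tau^{-2}\mathsf D^\tau(\tau h_\tau)\}\,|\det h_\tau'| .
\end{gather*}
The quantities $\ee$ and $P_\xi$ do not change when $\xi$ is replaced by $\tau\xi$, and $H^0(0,0)=0$. Thus, for almost every $(v,\xi)$ in the domain, $h_\tau$ and $h_\tau'$ are smooth in $\tau\in[0,\eta]$. Implicit differentiation bounds their derivatives up to order $k+1$ by $CN^{C\delta}$. With $S=\sqrt N\nabla\bar\ell(\theta)$, the linearisation \eqref{eq:linear} gives
\begin{gather*}
h_0=\mathsf B^{-1}\{\Lambda(v,\xi)-S\},\\
\Lambda(v,\xi)=\big(I_{\lambda\lambda}v,\ I_{\psi\lambda}v+(\ee^tI_e\ee)^{-1/2}I_e\Pi\xi+\Pi^\circ\xi\big).
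\end{gather*}
The map $\Lambda$ has a Lipschitz inverse. Indeed, if $(a,b)\in\cM$, then $a$ is the projection of $I_e^{-1}(I_ea+b)$ on $\cC$ in the metric $I_e$, and we recover $\xi=b+(a^tI_ea)^{1/2}a/|a|$. Therefore $|\det h_0'|\ge c$ almost everywhere. The sign of $\det h_\tau'$ then depends on neither $\tau$ nor $\theta$, and $\mathcal R$ is smooth in $\tau$.

Let $\zeta=\sqrt N\nabla\mathsf D_N(0)$, a normalised sum of bounded centred vectors. For $|h|\le1$ we have $\tau^{-2}\mathsf D^\tau(\tau h)\le|\zeta|+C$. Taylor's formula now gives
\begin{equation}\label{eq:taylorR}
\mathcal R(\eta,v,\xi)=\sum_{l=0}^k\eta^l\mathcal R_l(\bZ_N,\theta,v,\xi)+O\big(\eta^{k+1}N^{C\delta}e^{|\zeta|}\big),
\end{equation}
where $\bZ_N$ is the vector of the derivatives of $Z_N$ at the origin up to order $n$, which includes $S$ and $\zeta$. Each $\mathcal R_l$ is a finite sum of terms
\[
(\partial^\gamma K)(h_0)\exp\{\zeta^th_0+\tfrac12h_0^t\nabla^2\mathsf D^0(0)h_0\}\times\text{a polynomial in }(\bZ_N,v,|\Pi\xi|,\Pi^\circ\xi).
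\]
The coefficients of the polynomials are measurable in $\xi$, and bounded together with their derivatives in $\theta$. These terms vanish unless $|h_0|\le1$. Hence $\mathcal R_l(z,\theta,v,\xi)$ and each of its derivatives in $(z,\theta)$ are bounded by
\begin{equation}\label{eq:boundR}
C(1+|z|)^Ce^{|\zeta|}\,\mathbf 1\{|v|+|\xi|\le C(1+|z|)\}.
\end{equation}

\medskip\noindent
\emph{Expectation.} By \eqref{eq:boundR}, the integrals of the $\mathcal R_l$ can be extended to all $(v,\xi)$, and the restriction to $\Omega_N$ can then be removed at a negligible cost. Since $Ee^{|\zeta|}$ is bounded, the remainder in \eqref{eq:taylorR} contributes $O(\eta^{k+1}N^{C\delta})$. Lemma \ref{lem:edge} applies to $z\mapsto\int F\mathcal R_l\,dv\,d\xi$, uniformly in $F$. This gives the expansion with
\[
\mathsf g_m=\sum_{l=0}^mE\big[\mathcal P_{m-l}(\partial)\mathcal R_l(\bZ,\theta,v,\xi)\big].
\]
The bounds on $\mathsf g_m$ follow from \eqref{eq:boundR}, the smoothness of the cumulants in $\theta$, and Gaussian interpolation. As before, going to order $k+1$ removes the factor $N^{C\delta}$.
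\end{proof}

\begin{lemma}[Identification of the terms]\label{lem:ident}
For every $\theta\in U$ and $m\ge0$, there are signed measures $\nu_{m,j}(\theta,\cdot)$ on $\R^{q-d}$ such that
\[
\mathsf Q_m(\theta,\cdot)=\sum_{j=d_0}^{d+m}\chi_j^2\otimes\nu_{m,j}(\theta,\cdot),\qquad\sum_j(-1)^j\nu_{m,j}(\theta,\cdot)=0 .
\]
Their absolute moments are bounded, and their moments are smooth in $\theta$ with bounded derivatives.
\end{lemma}

\begin{proof}
We use replication, so that the $\mathsf Q_m$ are fixed. Let $G$ be a bounded Borel function. For $z\in(0,1]$, let $s=z^{-2}-1$ and $F_z(t,v)=e^{-st/2}G(v)$, so that $Ee^{-s\chi^2_j/2}=z^j$. Let $\mathcal V_k$ be the space of linear combinations of $z^{d_0},\dots,z^{d+k}$ that vanish at $z=-1$. We shall prove that $z\mapsto\mathsf Q_k(\theta,F_z)$ belongs to $\mathcal V_k$.

\medskip\noindent
\emph{Integration over the parameter.} Let $\varpi$ be a smooth function with compact support in the interior of $U$. Let $U'$ be a compact neighbourhood of this support, also in the interior of $U$. Let $\mathcal G$ be the set of datasets for which $\nabla^2\bar\ell\preceq-c\,\Id$ on $\R^q$, the derivatives of $\bar\ell$ of orders $2$ to $n$ are bounded by $C$, and the unconstrained maximiser $\hat\vartheta=(\hat\lambda,\hat\psi)$ of $\bar\ell$ lies in $U'$. For suitable constants, the complement of $\mathcal G$ is negligible for $\theta$ in the support of $\varpi$.

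Fix data in $\mathcal G$, and let $\pf(\psi)=\bar\ell(\lambda_\psi,\psi)$. This function is strongly concave, with bounded derivatives of order two and more. The statistic $T_\theta=2N\{\max_{\psi+\cC}\pf-\pf(\psi)\}$ does not depend on $\lambda$, and
\begin{gather*}
\int\varpi(\theta)G(V_\theta)e^{N\bar\ell(\theta)}d\lambda=\eta^{q-d}e^{N\pf(\psi)}\mathcal A(\psi),\\
\mathcal A(\psi)=\int G(v)\,\varpi(\lambda_\psi-\eta v,\psi)\exp\Big\{\int_0^1(1-t)\,v^t\nabla_\lambda^2\bar\ell(\lambda_\psi-t\eta v,\psi)\,v\,dt\Big\}dv .
\end{gather*}
The function $\mathcal A$ has compact support, and its derivatives up to order $k+1$ are bounded uniformly on $\mathcal G$.

Let $\Psi=(\nabla\pf)^{-1}$, which is a diffeomorphism of $\R^d$, and let $W=-\Psi'$. Set
\[
M_1(a,b)=-2\int_0^1(1-t)\nabla^2\pf(\Psi(b)-ta)\,dt,\qquad M_2(b)=2\int_0^1t\,W(tb)\,dt .
\]
The matrices $W$, $M_1$ and $M_2$ are uniformly positive definite and have bounded derivatives. For $(a,b)\in\cM$,
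\begin{equation}\label{eq:breg}
\begin{aligned}
\pf(\Psi(b))-\pf(\Psi(b)-za)&=\tfrac12z^2a^tM_1(za,b)a\qquad(z\in\R),\\
\pf(\hat\psi)-\pf(\Psi(b))&=\tfrac12b^tM_2(b)b .
\end{aligned}
\end{equation}
From now on $a=\Pi\xi$ and $b=\Pi^\circ\xi$. We consider the Lipschitz map
\[
\Xi_z(\xi)=\Psi(\eta b)-\eta za,\qquad \Xi_z'=-\eta\{zP_\xi+W(\eta b)(\Id-P_\xi)\}.
\]
For $z>0$, the relation $\psi=\Xi_z(\xi)$ says that $\pf$ attains its maximum over $\psi+\cC$ at $\psi+\eta za$, with gradient $\eta b$. So $\Xi_z$ is a bijection of $\R^d$.

The matrix in braces is nonsingular for all $z>0$ and all positive definite $W$. Indeed, if it annihilates $x$, the scalar product with $(\Id-P_\xi)x$ gives $(\Id-P_\xi)x=0$, and then $P_\xi x=0$. Its determinant is $1$ for $z=1$ and $W=\Id$, so it is always positive. Using \eqref{eq:breg} and $(1+s)z^2=1$, we obtain
\begin{equation}\label{eq:post}
\int\varpi(\theta)F_z(T_\theta,V_\theta)e^{N\bar\ell(\theta)}d\theta=\eta^qe^{N\bar\ell(\hat\vartheta)}\mathcal J(z),
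\end{equation}
where
\begin{multline*}
\mathcal J(z)=\int\mathcal A(\Psi(\eta b)-\eta za)\exp\big\{-\tfrac12a^tM_1(\eta za,\eta b)a-\tfrac12b^tM_2(\eta b)b\big\}\\
\times\det\{zP_\xi+W(\eta b)(\Id-P_\xi)\}\,d\xi .
\end{multline*}

\medskip\noindent
\emph{The degrees of freedom.} The last formula defines $\mathcal J(z)$ for all $z\in[-1,1]$. We expand the integrand to order $k$ in the $\eta$ displayed there, keeping the functions $\mathcal A,\Psi,M_1,M_2,W$ fixed. The remainder is at most $C\eta^{k+1}(1+|\xi|)^Ce^{-c|\xi|^2}$. The determinant is a polynomial in $z$ of degree at most $d$, and it is divisible by $z^{d_0}$. Elsewhere $z$ only appears in the product $\eta z$. Hence, uniformly on $[-1,1]$, $\mathcal J$ is within $O(\eta^{k+1})$ of a combination of $z^{d_0},\dots,z^{d+k}$ with bounded coefficients.

\medskip\noindent
\emph{The parity relation.} By \eqref{eq:breg} with $z=-1$,
\[
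\mathcal J(-1)=(-\eta)^{-d}\int\big(\mathcal Ae^{N\{\pf-\pf(\hat\psi)\}}\big)(\Xi_{-1}(\xi))\,\det\Xi_{-1}'(\xi)\,d\xi .
\]
For a proper Lipschitz map $\Xi$ of $\R^d$ and a continuous compactly supported $\phi$, one has $\int(\phi\circ\Xi)\det\Xi'=\deg(\Xi)\int\phi$, and the degree is invariant under proper homotopies (see \citealp{FG95}). By \eqref{eq:breg}, $\pf(\hat\psi)-\pf(\Xi_{-1}(\xi))\ge c\eta^2|\xi|^2$, so that $|\Xi_{-1}(\xi)-\hat\psi|\ge c\eta|\xi|$. This bound remains uniform when $\pf$ is deformed linearly into $-|\psi-\hat\psi|^2/2$. At the end of the deformation, the map is $\xi\mapsto\hat\psi+\eta(a-b)$. Its range lies in $\hat\psi+\cC\ne\R^d$, so its degree is zero. Thus $\mathcal J(-1)=0$. After changing the coefficient of $z^{d_0}$ by $O(\eta^{k+1})$, we conclude that $\mathcal J$ is within $O(\eta^{k+1})$ of $\mathcal V_k$.

\medskip\noindent
\emph{Return to a fixed parameter.} On $\mathcal G$ we have $\eta^qe^{N\bar\ell(\hat\vartheta)}\le C\int_Ue^{N\bar\ell(\theta)}d\theta$, as is seen by integrating over $|\theta-\hat\vartheta|\le\eta$. For $\theta\in U$, $e^{N\bar\ell(\theta)}$ is the joint density of the data. The factor in front of $\mathcal J$ in \eqref{eq:post} therefore has a bounded Lebesgue integral over $\mathcal G$. We integrate \eqref{eq:post} over $\mathcal G$ and apply Lemma \ref{lem:exist}. It follows that
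\[
z\mapsto\sum_{m=0}^k\eta^m\int\varpi(\theta)\,\mathsf Q_m(\theta,F_z)\,d\theta
\]
is within $O(\eta^{k+1})$ of $\mathcal V_k$ in the uniform norm on $(0,1]$. In the quotient by the closed space $\mathcal V_k$, this is a polynomial of degree $k$ in $\eta$ that is $O(\eta^{k+1})$, so all its coefficients vanish. We let $\varpi$ tend to a Dirac mass and use the continuity of $\mathsf Q_k$ in $\theta$. This shows that $\mathsf Q_k(\theta,F_z)\in\mathcal V_k$ in the interior of $U$, and then on all of $U$.

The coefficient of $z^j$ in this polynomial is a fixed linear combination of its values at finitely many points. As a function of $G$, it is therefore a signed measure $\nu_{k,j}(\theta,\cdot)$, which inherits the bounds on $\mathsf g_k$. Uniqueness of Laplace transforms ends the proof.
\end{proof}

\paragraph{Conclusion}
Let $U_0$ be a small neighbourhood of $\theta^*$ in $\Theta_0$, and $\theta\in U_0$. Outside a negligible event, the maximisers of $\bar\ell$ on $\theta+\cK$ and $\theta+\cL$ are within $O(\eta N^\delta)$ of $\theta$. By Condition \ref{c:lik}.2, the suprema of $\ell_N$ can be restricted to $U$, where $\ell_N=N\bar\ell$. Hence, outside a negligible event,
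\begin{equation}\label{eq:agree}
LRT_N=T_\theta,\qquad\tilde\theta=(\lambda+\eta V_\theta,0).
\end{equation}
Lemmas \ref{lem:exist} and \ref{lem:ident} give \eqref{eq:main} and point 2, with $w_{m,j}=\nu_{m,j}(\theta,\R^{q-d})$. They also give $\sum_j(-1)^jw_{m,j}=0$. Taking $F=1$ under replication yields $\sum_jw_{m,j}=0$ for $m\ge1$, whence point 3.

Finally, under replication, $S$ converges in law to $IX$, and $N\{\bar\ell(\theta+\eta u)-\bar\ell(\theta)\}=u^tS-\frac12u^tIu+o_P(1)$ on compact sets. By strong concavity, $(T_\theta,(V_\theta,0))$ converges in law to $(T_\infty,\tilde u)$. Since $\cK+\cL=\cK$, the vector $\hat u-\tilde u$ is a function of $X-\tilde u$, which is independent of $\tilde u$. Maximising first over $\lambda$ shows that $T_\infty\sim\bar\chi^2(I_e^{-1},\cC)$. This proves point 1, and also that
\begin{equation}\label{eq:indep}
\nu_{0,j}=w_{0,j}\,\mathcal N(0,I_{\lambda\lambda}^{-1}).
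\end{equation}
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:first}}

We use replication, so that $S$ is a normalised sum of independent and identically distributed blocks. Let
\[
\Upsilon(u)=\sqrt N\{\partial_u^2\bar\ell(\theta)+u^tIu\}+\tfrac13\bar E_\theta\,\partial_u^3l_i .
\]
Outside a negligible event and for $|u|\le CN^\delta$,
\[
2N\{\bar\ell(\theta+\eta u)-\bar\ell(\theta)\}=2u^tS-u^tIu+\eta\Upsilon(u)+O(\eta^2N^{C\delta}).
\]
Let $\hat u_N$ and $\tilde u_N$ be the projections of $I^{-1}S$ on $\cK$ and $\cL$. The quadratic part is strongly concave, and $\Upsilon$ has Lipschitz constant $O(N^{C\delta})$ on this domain. Therefore
\[
T_\theta=\|\hat u_N-\tilde u_N\|^2+\eta\{\Upsilon(\hat u_N)-\Upsilon(\tilde u_N)\}+O(\eta^2N^{C\delta}).
\]
With $G(S)=\exp(-s\|\hat u_N-\tilde u_N\|^2/2)$, we obtain
\[
Ee^{-sT_\theta/2}=EG(S)-\tfrac s2\eta\,E\big[G(S)\{\Upsilon(\hat u_N)-\Upsilon(\tilde u_N)\}\big]+o(\eta).
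\]
We have $\|\hat u_N-\tilde u_N\|^2=\|\hat u_N\|^2-\|\tilde u_N\|^2$, and its gradient in $S$ is $2(\hat u_N-\tilde u_N)$. So $G$ is bounded, with a bounded Lipschitz gradient. For such functions, and identically distributed summands with nonsingular covariance and finite moments, the one-term Edgeworth expansion holds with remainder $o(\eta)$ without Cram\'er's condition \citep{GH78}. Here it reads $EG(S)=E[e^{-sT_\infty/2}(1+\eta\mathcal H)]+o(\eta)$.

In the second term we use the central limit theorem and uniform integrability, and we condition the Gaussian limit on $X$. The Bartlett identities give
\[
\bar E_\theta[\partial_u^2l_i\,\partial_{u'}l_i]=\omega(u,u')-\kappa(u,u,u'),\qquad
\bar E_\theta\,\partial_u^3l_i=2\kappa(u,u,u)-3\omega(u,u).
\]
The conditional mean of the limit of $\Upsilon(u)$ is thus
\[
\omega(u,X)-\kappa(u,u,X)+\tfrac23\kappa(u,u,u)-\omega(u,u)=D(u).
\]
Comparison with Lemmas \ref{lem:exist} and \ref{lem:ident} proves \eqref{eq:W1}.

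Differentiating at $s=0$ gives $\sum_jjw_{1,j}=E[T_\infty\mathcal H+D(\hat u)-D(\tilde u)]$. The terms $\|\tilde u\|^2\mathcal H$ and $D(\tilde u)$ are odd polynomials in $X$ and have mean zero. By Gaussian integration by parts,
\[
E[\|\hat u\|^2\mathcal H]=\tfrac13E\Big[\kappa(\hat u,X,X)-\sum_l\kappa(e_l,e_l,\hat u)\Big].
\]
Substituting $X=\hat u+b$ and $E\hat u=-Eb$, we find
\[
\sum_jjw_{1,j}=E\,\omega(\hat u,b)+\tfrac13E\Big[\kappa(\hat u,b,b)-\kappa(\hat u,\hat u,b)+\sum_l\kappa(e_l,e_l,b)\Big].
\]
The vector $\hat u-a$ is standard Gaussian on $\cL_1$ and independent of $(a,b)$. Integrating it out of the bracket cancels the terms with $e_l\in\cL_1$, which gives \eqref{eq:mean}.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:lin}}

The conditions hold by Remark \ref{rem:cons}, since the parametrisation of the mean and covariance is linear and injective. Write $\mathsf Z=\mathsf O\binom{\mathsf R}{0}$ with $\mathsf O$ orthogonal and $\mathsf R$ upper triangular. The map $(\beta,\Gamma)\mapsto(\mathsf R\beta,\mathsf R\Gamma\mathsf R^t)$ preserves both hypotheses. After rotating and rescaling the data, we may therefore assume that
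\[
y_i\sim\mathcal N\big((\beta,0),\ \diag(\Gamma+\sigma^2\Id_p,\ \sigma^2\Id_{n_0})\big),
\]
with true values $\sigma^2=1$ and $\Gamma_1=\diag(\varrho_1,\dots,\varrho_{p-r})$. The $\varrho_j$ are the eigenvalues of $\Gamma_1\mathsf Z_1^t\mathsf Z_1/\sigma^2$ in the original model. These operations do not change $LRT_N$.

Let $\bar y$ be the vector of the last $r+n_0$ coordinates of $y_i$, centred at the true mean. The scores of the directions $u\in\cL_1^\perp$ are the functions $\frac12\bar y^t\mathsf E_u\bar y$, where $\mathsf E_u$ has trace zero and is of the form $\diag(A,x\Id_{n_0})$ with $A$ symmetric. On this space,
\[
u^tIu'=\tfrac12\tr(\mathsf E_u\mathsf E_{u'}),\qquad\kappa(u,u',u'')=\tr(\mathsf E_u\mathsf E_{u'}\mathsf E_{u''}).
\]
The vector $a$ lies in $\cK\cap\cL_1^\perp$, and $b$ lies in the polar cone and is orthogonal to $a$. This means that
\[
\mathsf E_a=\diag(A_+,0)-t\,\Id,\qquad t=\frac{\tr A_+}{r+n_0},\qquad
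\mathsf E_b=\diag\Big(A_-,\,-\frac{\tr A_-}{n_0}\Id_{n_0}\Big),
\]
with $A_+\succeq0\succeq A_-$ and $A_+A_-=0$. In particular, the geometry of $\cK\cap\cL_1^\perp$ does not depend on $\theta$, and neither do the $w_{0,j}$.

Since $\mathsf E_a\mathsf E_b=-t\mathsf E_b$, we have $\kappa(a,a,b)=0$ and $\kappa(a,b,b)=-t\tr\mathsf E_b^2$. Without the trace constraint, the squares of an orthonormal basis of the matrices $\diag(A,x\Id_{n_0})$ sum to $\diag((r+1)\Id_r,(2/n_0)\Id_{n_0})$. The constraint removes a multiple of the identity, and $\tr\mathsf E_b=0$. Hence
\[
\sum_{e_l\in\cL_1^\perp}\kappa(e_l,e_l,b)=(r+1-2/n_0)\tr A_- .
\]
Next, $\omega(u,b)$ is the second derivative in the direction $u$ of
\[
\vartheta\mapsto E_\vartheta\big[\tfrac12\bar y^t\mathsf E_b\bar y\big]=\tfrac12\tr\big\{A_-(\Delta+\Gamma_{12}\Gamma_1^{-1}\Gamma_{12}^t+\mathsf m\mathsf m^t)\big\},
\]
where $\mathsf m$ is the deviation of $\beta''$ from its true value. The components of $\hat u$ along $\beta''$ and $\Gamma_{12}$ are independent of $b$. Their entries are independent and centred, with variance $1$ for $\beta''$ and $1+\varrho_j$ for the $j$-th column of $\Gamma_{12}$. Thus $E\omega(\hat u,b)=\{1+\sum_j(1+\varrho_j^{-1})\}E\tr A_-$, and \eqref{eq:mean} becomes
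\[
\sum_jjw_{1,j}=\Big\{p-r+1+\sum_j\varrho_j^{-1}+\frac{r+1-2/n_0}{3}\Big\}E\tr A_--\frac13E[t\tr\mathsf E_b^2].
\]
The factor in braces is positive, $E\tr A_-<0$ and $t\ge0$, so the sum is negative. The signed measure $\sum_jw_{1,j}\chi_j^2$ is then nonzero, and the exact order follows from \eqref{eq:main} with $k=1$. If $r=1$, then $t\mathsf E_b=0$ and $E\tr A_-=-\{n_0/(\pi(n_0+1))\}^{1/2}$. Since the sum equals $2\mu/\sqrt{2\pi}$, we obtain \eqref{eq:mulin}.\hfill$\square$

\subsection{Proof of Theorem \ref{th:level}}

We identify $\theta\in\Theta_0$ with $\lambda$, and take it in a compact subset of the interior of $U_0$ in $\Theta_0$. Let $\mathsf F_j$ be the distribution function of $\chi_j^2$, and $F_k(\lambda,t)=\sum_{m\le k}\eta^m\sum_jw_{m,j}(\lambda)\mathsf F_j(t)$. The limit has mass at most $1/2$ at zero, and $\alpha<1/2$. Hence $c_0$ stays in a compact subinterval of $(0,\infty)$, near which the derivative $F_0'$ in $t$ is bounded below. By the implicit function theorem, $F_k(\lambda,\cdot)=1-\alpha$ has a smooth solution $c^{(k)}(\lambda)$, and $c^{(k)}-c_0$ is $O(\eta)$ together with its derivatives. By Theorem \ref{th:main}, $|q_N-c^{(k)}|\le C\eta^{k+1}$ on $U_0$.

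Let $\mathsf c$ be a function on $U_0$ that is bounded, bounded away from zero, and has bounded derivatives. By \eqref{eq:agree} and Lemmas \ref{lem:exist} and \ref{lem:ident},
\begin{equation}\label{eq:plug}
P_\theta\{LRT_N\le\mathsf c(\tilde\theta)\}=\sum_{m\le k}\eta^m\sum_j\int\mathsf F_j(\mathsf c(\lambda+\eta v))\,\nu_{m,j}(\lambda,dv)+O(\eta^{k+1}),
\end{equation}
the region where $\lambda+\eta v\notin U_0$ contributing negligibly. We expand the integrand in $\eta v$. For $m=0$, the linear term integrates to zero by \eqref{eq:indep}. Therefore
\[
P_\theta\{LRT_N\le\mathsf c(\tilde\theta)\}=F_k(\lambda,\mathsf c(\lambda))+O\big(\eta^2\|\nabla\mathsf c\|_{C^1}+\eta^{k+1}\big).
\]
Point 1 follows with $\mathsf c=c_0$ and $k=1$. For point 2, we enclose $q_N$ between the functions $c^{(2)}\pm C\eta^3$ and take $k=2$. The level error is $O(\eta^2\|\nabla c^{(2)}\|_{C^1}+\eta^3)$. It is $O(\eta^2)$ in general, and $O(\eta^3)$ if $c_0$ is constant. The $w_{0,j}$ are constant for $r=1$ by Corollary \ref{cor:one}, and in the balanced linear model by the previous proof.

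For point 3, we put $\mathsf c=\sum_{m\le k}\eta^mc_m$ in \eqref{eq:plug} and expand to order $k$ in $\eta$. The remainder is $O(\eta^{k+1})$, because the absolute moments of the $\nu_{m,j}$ are bounded. The constant term is $1-\alpha$. For $m\ge1$, the coefficient of $\eta^m$ is $F_0'(\lambda,c_0(\lambda))\,c_m(\lambda)$ plus a smooth function of $\lambda$, which only involves $c_0,\dots,c_{m-1}$, their derivatives, and moments of the measures $\nu_{l,j}$. Setting these coefficients to zero defines the $c_m$ recursively, with bounded derivatives. The case $m=1$ gives \eqref{eq:c1}. By replication, the measures $\nu_{l,j}(\theta,\cdot)$ are uniquely determined by the model near $\theta$, so the $c_m$ do not depend on $\theta^*$.\hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Baey et~al.(2017)]{BCK}
C.~Baey, P.-H. Courn\`ede, and E.~Kuhn. Likelihood ratio test for variance components in nonlinear mixed effects models. arXiv:1712.08567, 2017. Revised version in \emph{Comput. Statist. Data Anal.}, 135:107--122, 2019.

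\bibitem[Bhattacharya and Ghosh(1978)]{BhG78}
R.~N. Bhattacharya and J.~K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.}, 6:434--451, 1978.

\bibitem[Bickel and Ghosh(1990)]{BG90}
P.~J. Bickel and J.~K. Ghosh. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.}, 18:1070--1090, 1990.

\bibitem[Brazzale and Mameli(2024)]{BM24}
A.~R. Brazzale and V.~Mameli. Likelihood asymptotics in nonregular settings: a review with emphasis on the likelihood ratio. \emph{Statist. Sci.}, 39, 2024. arXiv:2206.15178.

\bibitem[Chandra and Ghosh(1979)]{CG79}
T.~K. Chandra and J.~K. Ghosh. Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A}, 41:22--47, 1979.

\bibitem[Chernoff(1954)]{Cher54}
H.~Chernoff. On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, 25:573--578, 1954.

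\bibitem[Concordet(2026)]{Con26}
D.~Concordet. Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761, 2026.

\bibitem[Davydov et~al.(1998)]{DLS98}
Yu.~A. Davydov, M.~A. Lifshits, and N.~V. Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

\bibitem[del Castillo and L\'opez-Ratera(2006)]{CL06}
J.~del Castillo and A.~L\'opez-Ratera. Saddlepoint approximation in exponential models with boundary points. \emph{Bernoulli}, 12:491--500, 2006.

\bibitem[DiCiccio et~al.(2001)]{DMS01}
T.~J. DiCiccio, M.~A. Martin, and S.~E. Stern. Simple and accurate one-sided inference from signed roots of likelihood ratios. \emph{Canad. J. Statist.}, 29:67--76, 2001.

\bibitem[Ekvall et~al.(2026)]{EHBA}
K.~O. Ekvall, O.~H\"ossjer, M.~Bottai, and J.~M.~P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.

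\bibitem[Fonseca and Gangbo(1995)]{FG95}
I.~Fonseca and W.~Gangbo. \emph{Degree Theory in Analysis and Applications}. Oxford University Press, 1995.

\bibitem[G\"otze and Hipp(1978)]{GH78}
F.~G\"otze and C.~Hipp. Asymptotic expansions in the central limit theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete}, 42:67--87, 1978.

\bibitem[Gu\'edon et~al.(2024)]{GBK}
T.~Gu\'edon, C.~Baey, and E.~Kuhn. Bootstrap test procedure for variance components in nonlinear mixed effects models in the presence of nuisance parameters and a singular Fisher information matrix. \emph{Biometrika}, 111, 2024. arXiv:2306.10779.

\bibitem[Inatsu and Wakaki(2016)]{IW16}
Y.~Inatsu and H.~Wakaki. Asymptotic expansions of the null distribution of the LR test statistic for random-effects covariance structure in a parallel profile model. \emph{J. Japan Statist. Soc.}, 46:51--79, 2016.

\bibitem[Lee et~al.(2026)]{LBS}
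J.~Lee, A.~Bhattacharya, and S.~Subba Rao. Statistical inference for boundary constrained parameters. arXiv:2610.33321, 2026.

\bibitem[McCoy and Tropp(2014)]{McT14}
M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51:926--963, 2014.

\bibitem[Monti and Taniguchi(2018)]{MT18}
A.~C. Monti and M.~Taniguchi. Adjustments for a class of tests under nonstandard conditions. \emph{Statist. Sinica}, 28:1437--1458, 2018.

\bibitem[Robinson(1992)]{Rob92}
S.~M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17:691--714, 1992.

\bibitem[Self and Liang(1987)]{Self87}
S.~G. Self and K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.}, 82:605--610, 1987.

\bibitem[Shapiro(1985)]{Sha85}
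A.~Shapiro. Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika}, 72:133--144, 1985.

\bibitem[Stein(1970)]{Ste70}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[Stram and Lee(1994)]{SL94}
D.~O. Stram and J.~W. Lee. Variance components testing in the longitudinal mixed effects model. \emph{Biometrics}, 50:1171--1177, 1994.

\bibitem[Takemura and Kuriki(1997)]{TK97}
A.~Takemura and S.~Kuriki. Weights of $\bar\chi^2$ distribution for smooth or piecewise smooth cone alternatives. \emph{Ann. Statist.}, 25:2368--2387, 1997.

\end{thebibliography}

\end{document}
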